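# A KINK-CROSSING LINE SEARCH FOR THE SEMISMOOTH NEWTON METHOD IN BANACH SPACES WITH AN APPLICATION IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally Lipschitz, semismooth operator equations in Banach spaces with uniformly invertible Newton matrices. We introduce a deterministic backtracking rule along the unmodified Newton direction, for an arbitrary choice of the Newton matrix. The iterates converge strongly from every starting point. Their limit is a solution, and the convergence is superlinear, if the operator is bi-Lipschitz with bounded generalized differential near the limit and semismooth of some positive order at it. The Newton directions need not be descent directions. A variant of the rule covers, in addition, the uniformly semismooth case treated by Gerdts, Horn and Kimmerle. For optimality systems of box-constrained control problems with a norm gap, Lipschitz continuity on bounded sets and uniformly invertible Newton matrices on a level set, a second variant converges in function space if its backtracking is sufficiently fine. It needs neither strict complementarity nor an order of semismoothness.

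## 1. Introduction

Let $Z$ and $V$ be real Banach spaces and let $f:Z\to V$ be locally Lipschitz continuous and semismooth. We want to solve
$$f(z)=0 \tag{1}$$
from an arbitrary starting point by the iteration $z_{k+1}=z_k-\alpha_kM_k^{-1}f(z_k)$. Here $M_k$ is any element of a generalized differential at $z_k$, so only the step sizes $\alpha_k$ are at our disposal.

Gerdts, Horn and Kimmerle [8] analysed this iteration in Hilbert spaces with the Armijo rule for $\frac12\|f\|^2$. Their global result [8, Theorem 3.4] assumes uniformly bounded inverses $M_k^{-1}$, the existence of an accumulation point, and a directional continuity property of the Newton matrices. If the step sizes tend to zero, it also requires uniform semismoothness near the accumulation point. This forces the generalized differential to be continuous there, so stagnation at a kink is excluded by hypothesis. Such stagnation does occur, see Section 5.1.

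Other globalizations change the direction or use additional structure. Pang [14] and Qi [15] solve a nonlinear equation for the direction, and Ralph [16] follows a path defined by a nonsmooth model. Ito and Kunisch [11] impose descent conditions on the directions. For complementarity problems one can use a differentiable merit function with gradient steps [4], or polyhedral corrections of the Newton direction [6]. In [9] a nonmonotone residual line search serves as a heuristic, and convergence is secured by combining it with another method. Further results rely on trust regions [17], a contraction property [1], or an underlying minimization problem [2, 18, 19].

We show that a change of the step size rule suffices. The iterates always converge strongly, so no accumulation point has to be assumed. Our main result, Theorem 3.5, states that the limit solves (1) in each of two cases:

- $f$ is bi-Lipschitz with bounded generalized differential near the limit, and its first-order remainders there decay at a prescribed rate. Semismoothness of any positive order is sufficient, and the jumps of the Newton matrices may be of any size.
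- The Newton matrices have small oscillation at the limit. This includes the uniformly semismooth case of [8], and it needs one additional test in the algorithm.

In particular, every semialgebraic bi-Lipschitz equation in $\mathbb R^n$ is solved from every starting point. We are not aware of an earlier deterministic step size rule with this property. Theorem 4.4 treats the optimality systems of [8, Section 4], for which uniform semismoothness fails in general, under uniform invertibility on a level set. We prove no complexity bounds and report no numerical experiments.

Several ingredients are known. Stepping to, or just past, a kink goes back to Katzenelson [12] and Harker and Pang [10] for piecewise affine problems. Step size control by the linearization error is classical for smooth equations [5], as is the deduction of convergence of the iterates from residual decrease [7]. Summable relaxations of a descent test appear in [13]. What is new here is the test (5), which locates kinks from function values, and the analysis of a stalling sequence in Lemma 3.3.

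Section 2 collects the facts on semismoothness that we need. Section 3 contains the algorithm and the main theorem, and Section 4 the application to optimal control. Section 5 gives examples.

## 2. Semismooth Newton method

Let $\partial^*f:Z\rightrightarrows\mathcal L(Z,V)$ have nonempty values. We use the semismoothness concept of [8, 17].

**Definition 2.1** (Semismoothness). The operator $f$ is *semismooth* at $z$ if
$$\sup_{M\in\partial^*f(z+h)}\|f(z+h)-f(z)-Mh\|=o(\|h\|)\quad\text{as }h\to0.$$
It is semismooth *of order* $q\in(0,1]$ at $z$ if the left-hand side is $O(\|h\|^{1+q})$. It is *uniformly semismooth* on a set if the $o(\|h\|)$ estimate is uniform for $z$ in that set. It is *B-differentiable* at $z$ if $f(z+h)-f(z)=F(h)+o(\|h\|)$ for a positively homogeneous map $F$.

At an iterate $z_k$ we write $f_k=f(z_k)$, pick any $M_k\in\partial^*f(z_k)$ and compute the Newton direction $s_k$ from $M_ks_k=-f_k$.

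**Assumption 2.2** (Semismoothness and uniform non-singularity). The operator $f$ is locally Lipschitz continuous and semismooth at every point. The chosen $M_k$ are invertible, and $\|M_k^{-1}\|\le C$ for all $k$.

This assumption is in force throughout Sections 2 and 3. For a given point $\bar z$ we write $g(h)=f(\bar z+h)-f(\bar z)$. If $f$ is B-differentiable at $\bar z$, we put
$$\varrho(t)=\sup_{0<\|h\|\le t}\ \sup_{M\in\partial^*f(\bar z+h)}\frac{\max\{\|g(h)-Mh\|,\ \|g(h)-F(h)\|\}}{\|h\|}.$$
This function is nondecreasing and tends to zero as $t\downarrow0$.

**Definition 2.3** (Regular point). Let $\kappa\ge1$. A point $\bar z$ is *$\kappa$-regular* if $f$ is B-differentiable at $\bar z$ and
$$\kappa^{-1}\|z-z'\|\le\|f(z)-f(z')\|\le\kappa\|z-z'\|,\qquad\|M\|\le\kappa$$
for all $z,z'$ near $\bar z$ and all $M\in\partial^*f(z)$.

**Lemma 2.4** (Mean value inequality). *Let $z,h\in Z$ and $v_0,v_1\in V$. For $t\in[a,b]$ let $\psi(t)=f(z+th)-v_0-tv_1$ and $M(t)\in\partial^*f(z+th)$. Suppose that $\chi\in C^1[a,b]$ and $m\in C[a,b]$ satisfy*
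$$\|\chi'(t)\psi(t)+\chi(t)(M(t)h-v_1)\|\le m(t)\quad\text{on }[a,b].$$
*Then $\|\chi(b)\psi(b)-\chi(a)\psi(a)\|\le\int_a^bm$.*

*Proof.* Semismoothness at $z+th$ gives, as $u\downarrow t$,
$$\chi(u)\psi(u)-\chi(t)\psi(t)=(u-t)\big[\chi'(u)\psi(u)+\chi(u)(M(u)h-v_1)\big]+o(u-t).$$
Hence the continuous function $t\mapsto\|\chi(t)\psi(t)-\chi(a)\psi(a)\|-\int_a^tm$ has a nonpositive upper right Dini derivative on $[a,b)$. It is therefore nonincreasing. ∎

**Lemma 2.5** (Behaviour along rays and regularity).

*(a) If $f$ is B-differentiable at $\bar z$, then for small $h$ and $0\le t\le1$*
$$\|g(th)-tg(h)\|\le4t(1-t)\varrho(\|h\|)\|h\|. \tag{2}$$

*(b) If $f$ is semismooth of order $q$ at $\bar z$, then it is B-differentiable there and $\varrho(t)=O(t^q)$.*

*(c) Let $f$ be a homeomorphism between neighbourhoods of $\bar z$ and $f(\bar z)$. Suppose that for $z$ near $\bar z$ all $M\in\partial^*f(z)$ are invertible with $\|M^{-1}\|\le C$. Then $\|z-z'\|\le C\|f(z)-f(z')\|$ for $z,z'$ near $\bar z$.*

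*Proof.* (a) Lemma 2.4 with $\psi(u)=g(uh)$ and $\chi(u)=1/u$ gives
$$\|g(h)-g(th)/t\|\le\varrho(\|h\|)\|h\|\ln(1/t).$$
This proves (2) for $t\ge1/2$. Comparison of both terms with $F(h)$ bounds the same difference by $2\varrho(\|h\|)\|h\|$, which proves (2) for $0<t<1/2$.

(b) For $0<a<b\le1$ the same application of Lemma 2.4 gives
$$\|g(bh)/b-g(ah)/a\|\le c\|h\|^{1+q}\int_a^bu^{q-1}\,du.$$
So $F(h)=\lim_{a\downarrow0}g(ah)/a$ exists, and $\|g(h)-F(h)\|\le(c/q)\|h\|^{1+q}$.

(c) At each $z$ near $\bar z$, semismoothness gives $\|h\|\le C\|f(z+h)-f(z)\|+o(\|h\|)$. The continuous local inverse thus has pointwise Lipschitz constant at most $C$ everywhere in a ball around $f(\bar z)$. The Dini derivative argument, applied on segments, shows that it is $C$-Lipschitz in this ball. ∎

## 3. Globalization

We measure the linearization error along the Newton direction by
$$d_k(\alpha)=f(z_k+\alpha s_k)-(1-\alpha)f_k,\qquad r_k(\alpha)=\|d_k(\alpha)\|/\|f_k\|. \tag{3}$$
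Iteration $k$ uses a nondecreasing function $w_k:(0,1]\to(0,\frac12]$, which spaces the trial steps, and a tolerance $\tau_k:(0,1]\to[0,1]$. They are specified in Rule 3.4 and, for optimal control, in Rule 4.3.

**Algorithm 3.1** (Semismooth Newton method with kink-crossing line search).

(i) Choose $z_0\in Z$, $\sigma\in(0,1)$, $\alpha_*\in(0,1]$ and $\epsilon_0\in(0,\frac14]$. Put $k=0$.

(ii) If $f_k=0$, stop.

(iii) Pick any $M_k\in\partial^*f(z_k)$ and solve $M_ks_k=-f_k$.

(iv) Define trial steps by $a_0=1$ and $a_{i+1}=(1-w_k(a_i))a_i$. Let $\alpha_k$ be the first $a_i$ that satisfies both
$$\|f(z_k+a_is_k)\|\le(1-\sigma a_i+\epsilon_k)\|f_k\| \tag{4}$$
and
$$a_i\ge\alpha_*\quad\text{or}\quad2r_k(a_{i+2})\le r_k(a_i)+\tau_k(a_i)a_i+\epsilon_k. \tag{5}$$

(v) Put $z_{k+1}=z_k+\alpha_ks_k$ and $\epsilon_{k+1}=\min\{\epsilon_k/2,\alpha_k^4\}$. Increase $k$ and return to (ii).

A short step passes (5) if the linearization is accurate at $a_{i+2}$. It also passes if the error doubles between $a_{i+2}$ and $a_i$, which is what happens just behind a kink. By (3), a sufficient condition for (4) is
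$$r_k(a_i)\le(1-\sigma)a_i. \tag{6}$$
If the algorithm stops, it has found a zero. We therefore consider only infinite runs.

**Lemma 3.2** (Convergence of the iterates). *Step (iv) terminates after finitely many trials, and*
$$\|f_k\|\le2\|f_0\|\exp\Big(-\sigma\sum_{j<k}\alpha_j\Big),\qquad\sum_k\|z_{k+1}-z_k\|\le\frac{2C}{\sigma}\|f_0\|. \tag{7}$$
*Hence $z_k$ converges strongly to some $\bar z$. If $\sum_k\alpha_k=\infty$, then $f(\bar z)=0$.*

*Proof.* Since $w_k$ is positive and nondecreasing, $a_i\to0$. As $\epsilon_k>0$ and $f$ is continuous, (4) and (5) hold for large $i$. The first estimate follows from (4) and $\sum_k\epsilon_k\le\frac12$. Summation of (4) then gives
$$\sigma\sum_k\alpha_k\|f_k\|\le\|f_0\|+\sum_k\epsilon_k\|f_k\|\le2\|f_0\|.$$
Together with $\|s_k\|\le C\|f_k\|$ this yields the second estimate. ∎

We say that the iteration *stalls* if $\bar f:=f(\bar z)\ne0$. In this case $T_k:=\sum_{j\ge k}\alpha_j$ is finite and tends to zero. Since $\alpha_k<T_k$, step (iv) implies:

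**(S)** If the iteration stalls, no trial step $a_i>T_k$ satisfies both (4) and (5).

We shall contradict (S). For a stalling iteration put
$$h_k=z_k-\bar z,\qquad e_k=f_{k+1}-f_k+\alpha_k\bar f=d_k(\alpha_k)-\alpha_k(f_k-\bar f),\qquad E_k=\sum_{j\ge k}e_j.$$
For large $k$ we have $\frac12\|\bar f\|\le\|f_k\|\le2\|\bar f\|$ and $\|h_k\|\le2C\|\bar f\|T_k$. Telescoping and the Newton equation give
$$g(h_k)=T_k\bar f-E_k, \tag{8}$$
$$M_k(h_k+T_ks_k)=-E_k+\big(M_kh_k-g(h_k)\big)-T_k(f_k-\bar f). \tag{9}$$
By (8) and Lipschitz continuity, $\|E_k\|/T_k$ is bounded.

The next lemma shows that, at least along a subsequence, the Newton ray of a stalling iteration points at the limit and the linearization is accurate all the way there.

**Lemma 3.3** (Geometry of a stalling sequence). *There are $c_0,w_*>0$, depending only on $C$ and $\kappa$, with the following property. Suppose that the iteration stalls at a $\kappa$-regular point $\bar z$ and that $w_k(\alpha_k)\le w_*$ for large $k$. Put*
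$$Q_k=\frac{\|z_k+T_ks_k-\bar z\|}{\|\bar f\|}+\max_{0\le\alpha\le T_k}r_k(\alpha),\qquad\eta_k=T_k+\varrho(2C\|\bar f\|T_k),\qquad\bar\tau_k=\sup_{j\ge k}\tau_j(\alpha_j).$$
*Then one of the following holds:*

*(a) $Q_k\le c_0T_k\eta_k$ for infinitely many $k$;*

*(b) $Q_k\le c_0T_k(\eta_k+\bar\tau_k)$ for all large $k$.*

*Proof.* Dividing the norms of $Z$ and $V$ by $\|\bar f\|$ changes neither the algorithm nor $C,\kappa,Q_k,\eta_k$. So let $\|\bar f\|=1$. In this proof $k$ is large, and the constants $c$ and those in $O(\cdot)$ depend only on $C$ and $\kappa$.

*Step 1: reduction to $E_k$.* By (9), $\|h_k+T_ks_k\|\le c(\|E_k\|+T_k\eta_k)$. For $\alpha=(1-t)T_k$ with $t\in[0,1]$ we have
$$h_k+\alpha s_k=th_k+(1-t)(h_k+T_ks_k).$$
Lipschitz continuity and (2) give
$$d_k(\alpha)=g(h_k+\alpha s_k)-g(h_k)+\alpha f_k=(1-t)\big(T_kf_k-g(h_k)\big)+O(\|E_k\|+T_k\eta_k).$$
By (8), $T_kf_k-g(h_k)=E_k+O(T_k^2)$. Therefore
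$$Q_k\le c(\|E_k\|+T_k\eta_k). \tag{10}$$

*Step 2: abruptly decreasing steps.* Suppose that $T_{k+1}\le\alpha_k^2$ for infinitely many $k$. For these $k$,
$$h_k+T_ks_k=h_{k+1}+T_{k+1}s_k=O(T_k^2).$$
Then (9) and $\|M_k\|\le\kappa$ give $E_k=O(T_k\eta_k)$, and (a) follows from (10).

From now on let $T_{k+1}>\alpha_k^2$ for all large $k$. Step (v) of the algorithm yields
$$\sum_{j\ge k}\epsilon_j\le2\epsilon_k\le2\alpha_{k-1}^4\le2T_k^2. \tag{11}$$

*Step 3: the error varies little at the end of an accepted step.* Put
$$\theta_k=\sup_{j\ge k}\frac{\|E_j\|}{T_j},\qquad A_k=\|e_k\|+\alpha_k(\theta_k+\eta_k),\qquad t=\frac{T_{k+1}}{T_k}.$$
We have $(1-t)T_k=\alpha_k$. From (8) and (2), respectively,
$$\frac{g(h_{k+1})}t-g(h_k)=e_k-\frac{\alpha_k}{T_{k+1}}E_{k+1},\qquad\frac{g(th_k)}t-g(h_k)=O(\alpha_k\eta_k).$$
Hence $g(h_{k+1})-g(th_k)=O(tA_k)$. The lower Lipschitz bound in Definition 2.3 gives $h_k=h_{k+1}/t+O(A_k)$, that is,
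$$\alpha_ks_k=h_{k+1}-h_k=-\frac{\alpha_k}{T_{k+1}}h_{k+1}+O(A_k). \tag{12}$$

Let $\alpha_k=a_i$ and write $a_{i+2}=(1-w)\alpha_k$. Monotonicity of $w_k$ gives $0<w\le2w_*$. With $m=1+w\alpha_k/T_{k+1}$, equation (12) shows that
$$h_k+a_{i+2}s_k=h_{k+1}-w\alpha_ks_k=mh_{k+1}+O(wA_k).$$
Since $\|mh_{k+1}\|\le2CT_k$, estimate (2) for the vector $mh_{k+1}$ and the factor $1/m$ gives
$$\|g(mh_{k+1})-mg(h_{k+1})\|\le4(m-1)\eta_k\|h_{k+1}\|\le cw\alpha_k\eta_k.$$
Using (8) once more, we obtain
$$\begin{aligned}d_k(a_{i+2})-d_k(\alpha_k)&=g(h_k+a_{i+2}s_k)-g(h_{k+1})-w\alpha_kf_k\\&=(m-1)g(h_{k+1})-w\alpha_kf_k+O(wA_k)\\&=w\alpha_k\big(\bar f-f_k-E_{k+1}/T_{k+1}\big)+O(wA_k)=O(wA_k).\end{aligned}$$

*Step 4: absorption.* By Step 3, $r_k(a_{i+2})\ge r_k(\alpha_k)-cwA_k$. As $\alpha_k<\alpha_*$, test (5) gives
$$r_k(\alpha_k)\le cwA_k+\bar\tau_k\alpha_k+\epsilon_k.$$
Moreover $\|e_k\|\le2r_k(\alpha_k)+c\alpha_kT_k$. So there is $c_1=c_1(C,\kappa)$ with
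$$\|e_k\|\le c_1w_*\big(\|e_k\|+\alpha_k\theta_k\big)+c\alpha_k(\eta_k+\bar\tau_k)+c\epsilon_k.$$
For $w_*=1/(3c_1)$ this implies
$$\|e_k\|\le\tfrac12\alpha_k\theta_k+c\alpha_k(\eta_k+\bar\tau_k)+c\epsilon_k.$$
The sequences $\theta_k,\eta_k,\bar\tau_k$ are nonincreasing. Summing over the indices $j\ge k$ and using (11), we get
$$\|E_k\|/T_k\le\tfrac12\theta_k+c(\eta_k+\bar\tau_k).$$
The right-hand side is nonincreasing in $k$, so it also bounds $\theta_k$. Since $\theta_k$ is finite, $\theta_k\le c(\eta_k+\bar\tau_k)$. Now (10) gives (b). ∎

For general equations we fix a nondecreasing function $\omega:(0,1]\to(0,\frac12]$ with
$$\lim_{t\downarrow0}\omega(t)=0,\qquad\omega(t^2)\ge\tfrac12\omega(t).$$
The standard choice is $\omega(t)=1/(2-\ln t)$. For every $c>0$ and small $t$ we have $\omega(ct)\le\omega(\sqrt t)\le2\omega(t)$. Also $\omega(2^{-2^n})\ge2^{-n}\omega(\frac12)$, which implies $t^q=o(\omega(t)^2)$ for every $q>0$.

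**Rule 3.4** (General equations). Choose $\delta_0\in[0,\frac12]$ and put
$$w_k(\alpha)=\max\{\delta_k,\omega(\alpha)\},\qquad\tau_k(\alpha)=w_k(\alpha)^2.$$
Let $\delta_{k+1}=\delta_k$ if
$$\|(M-M_k)M_k^{-1}\|\le1-\sigma\quad\text{for all }M\in\partial^*f(z_k+\alpha s_k),\ 0\le\alpha\le\delta_k, \tag{13}$$
and let $\delta_{k+1}=\delta_k/2$ otherwise.

The basic version is $\delta_0=0$. Then (13) need not be tested, and an iteration consists of one linear solve and finitely many evaluations of $f$. The option $\delta_0>0$ requires an operator norm test along a segment and is needed only for case (b) below.

**Theorem 3.5** (Global convergence of Algorithm 3.1). *Let Assumption 2.2 hold and use Rule 3.4. For every $z_0$ the iterates converge strongly to some $\bar z$. This point is a zero of $f$ in each of the following cases.*

*(a) The point $\bar z$ is $\kappa$-regular for some $\kappa$, and $\varrho(t)=o(\omega(t)^2)$. The condition on $\varrho$ holds if $f$ is semismooth of some positive order at $\bar z$.*

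*(b) We have $\delta_0>0$ and*
$$\limsup_{z,z'\to\bar z}\ \sup\{\|M-M'\|:M\in\partial^*f(z),\ M'\in\partial^*f(z')\}<\frac{1-\sigma}C,$$
*where $z$ and $z'$ may equal $\bar z$. This inequality holds if $f$ is uniformly semismooth near $\bar z$.*

The reason for (a) is the following. By Lemma 3.3, the Newton ray reaches $\bar z$ with a negligible linearization error. If $f$ bends at $\bar z$ along this ray, the error doubles immediately afterwards. If it does not bend, the error remains small over a fixed distance. In both cases a step longer than $T_k$ is acceptable.

*Proof.* Convergence was shown in Lemma 3.2. The last sentence of (a) follows from Lemma 2.5(b). For the last sentence of (b), let $\varepsilon>0$ and fix a sufficiently small $t>0$. Uniform semismoothness at $z-h$ and $z'-h$, with $\|h\|=t$, gives
$$\|(M-M')h\|\le2\varepsilon t+2\Lambda\|z-z'\|,$$
where $\Lambda$ is a local Lipschitz constant of $f$. So the upper limit in (b) is zero.

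Now suppose that the iteration stalls. We normalize $\|\bar f\|=1$ as before. Either $\delta_k\to0$, or $\delta_k$ is eventually a positive constant.

*Case 1: $\delta_k\to0$.* Under (b), test (13) would hold for all large $k$, and $\delta_k$ would stay at a positive value. Hence (a) holds.

Put $\nu_k=w_k(T_k)$. Then $w_k(\alpha_k)\le\nu_k\to0$, $\bar\tau_k\le\nu_k^2$ and $\eta_k=o(\nu_k^2)$. By Lemma 3.3 there is a subsequence, to which we restrict $k$, with
$$Q_k=O(T_k\nu_k^2). \tag{14}$$
Fix a small $\hat\alpha\in(0,1)$. For $T_k\le\alpha\le\hat\alpha$, estimate (14) and Lipschitz continuity give
$$d_k(\alpha)-d_k(T_k)=g\big((\alpha-T_k)s_k\big)+(\alpha-T_k)f_k+O(T_k\nu_k^2).$$
The numbers $\gamma_k=\|F(s_k)+f_k\|/\|f_k\|$ are bounded. By the definition of $\varrho$ and (14),
$$\big|r_k(\alpha)-\gamma_k(\alpha-T_k)\big|\le cT_k\nu_k^2+c\alpha\varrho(2C\alpha)\quad\text{for }T_k\le\alpha\le\hat\alpha. \tag{15}$$
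Passing to a further subsequence, we assume $\gamma_k\to\gamma$.

Let $\gamma>0$. For large $k$ choose $i$ with $a_{i+2}\le T_k<a_{i+1}$. Then $a_i\le4T_k$, so $w_k(a_i)\to0$ and $a_i/T_k\to1$. On the other hand,
$$a_i-T_k\ge a_i-a_{i+1}=w_k(a_i)a_i\ge\nu_kT_k.$$
From (14) and (15) we conclude that
$$r_k(a_{i+2})=O(T_k\nu_k^2),\qquad r_k(a_i)\ge\gamma_k\nu_kT_k-O(T_k\nu_k^2),\qquad r_k(a_i)=o(a_i).$$
Thus $a_i$ satisfies (5) and (6) for large $k$, contrary to (S).

Let $\gamma=0$. Since $\varrho(2Ca)=o(\omega(a/2)^2)$ as $a\downarrow0$, estimate (15) allows us to fix $a\in(0,\hat\alpha]$ such that
$$r_k(\alpha)\le\tfrac14(1-\sigma)\,a\,\omega(a/2)^2\quad\text{for }a/8\le\alpha\le a\text{ and large }k.$$
Each iteration has a trial step $a_i\in(a/2,a]$, and then $a_{i+2}\ge a/8$. This step satisfies (6) and $2r_k(a_{i+2})\le\tau_k(a_i)a_i$. As $T_k\to0$, this contradicts (S).

*Case 2: $\delta_k=\delta>0$ for large $k$.* Then (13) holds for large $k$. Lemma 2.4 with $\psi=d_k$ and $\chi=1$ shows that (6) holds for all trial steps $a_i\le\delta$.

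Choose $M(\alpha)\in\partial^*f(z_k+\alpha s_k)$. Semismoothness at $\bar z$ gives, uniformly for $0\le\alpha\le T_k$,
$$d_k(\alpha)=g(h_k+\alpha s_k)-g(h_k)-\alpha M_ks_k=(M(\alpha)-M_k)(h_k+\alpha s_k)+o(T_k).$$
We add $(T_k-\alpha)(M(\alpha)-M_k)s_k$ and use (13) and (9). This yields
$$\|d_k(\alpha)+(T_k-\alpha)(M(\alpha)-M_k)s_k\|\le B_k,\qquad B_k=(1-\sigma)\|E_k\|+o(T_k),$$
with $B_k$ independent of $\alpha$. Lemma 2.4 with $\chi(\alpha)=1/(T_k-\alpha)$ and $m(\alpha)=B_k/(T_k-\alpha)^2$ now gives
$$\|d_k(\alpha)\|\le B_k\alpha/T_k\quad\text{for }0\le\alpha<T_k. \tag{16}$$

Let $\theta=\limsup_k\|E_k\|/T_k$, which is finite. By (16), $\limsup_k\|e_k\|/\alpha_k\le(1-\sigma)\theta$. Summation gives $\theta\le(1-\sigma)\theta$. Hence $\theta=0$ and $B_k=o(T_k)$.

For large $k$ choose $i$ with $a_{i+1}\le T_k<a_i$. Then $a_i\le2T_k\le\delta$, so (6) holds. Furthermore $r_k(a_{i+2})=o(T_k)$ by (16), while $\tau_k\ge\delta^2$. So (5) holds as well, contrary to (S). ∎

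Bounded-below step sizes, the situation of [8, Theorem 3.4(a)], are already covered by Lemma 3.2. Theorem 3.5 says nothing about a limit at which the Newton matrices oscillate strongly and, at the same time, $\varrho$ fails to be $o(\omega^2)$. Section 4 removes this restriction for box-constrained control problems.

The local analysis follows the argument of [8, Theorem 3.5].

**Theorem 3.6** (Transition to fast local convergence). *Let Assumption 2.2 hold and let $w_k,\tau_k$ be arbitrary. If the limit $\bar z$ of Algorithm 3.1 is a zero of $f$, then $\alpha_k=1$ for large $k$ and $z_k\to\bar z$ Q-superlinearly. If $f$ is semismooth of order $q$ at $\bar z$, the order of convergence is at least $1+q$.*

*Proof.* With $h_k=z_k-\bar z$, semismoothness gives
$$\|h_k+s_k\|\le C\|M_kh_k-f_k\|=o(\|h_k\|),$$
and the bound is $O(\|h_k\|^{1+q})$ in the case of order $q$. So $\|h_k\|\le2\|s_k\|\le2C\|f_k\|$ for large $k$. By Lipschitz continuity, $\|f(z_k+s_k)\|=o(\|f_k\|)$. Thus $a_0=1$ eventually satisfies (4), and it always satisfies (5). ∎

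The hypotheses can be stated without reference to the limit.

**Corollary 3.7** (Convergence from every starting point). *Let $f$ be a locally Lipschitz local homeomorphism that is semismooth of some positive order at each point. Let $\partial^*f$ be locally bounded, and let all its elements be invertible with $\|M^{-1}\|\le C$. Then, for every $z_0$ and every choice of the $M_k$, Algorithm 3.1 with Rule 3.4 stops at a zero of $f$ or converges Q-superlinearly to one. This includes the choice $\delta_0=0$.*

*Proof.* By Lemma 2.5(b) and (c), every point satisfies condition (a) of Theorem 3.5. Theorem 3.6 gives the rate. ∎

Locally Lipschitz semialgebraic maps between Euclidean spaces are semismooth of some positive order at each point with respect to Clarke's Jacobian [3]. The corollary therefore applies to every semialgebraic bi-Lipschitz homeomorphism of $\mathbb R^n$, with $\partial^*f(z)$ the set of limiting Jacobians at $z$.

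## 4. Application to optimal control

Let $Y$ and $W$ be Hilbert spaces, let $\Omega\subset\mathbb R^n$ have measure $0<\mu(\Omega)<\infty$, and let $u_a<u_b$ be real numbers. As in [8, Section 4], we consider
$$\min J(y,u)\quad\text{subject to}\quad\mathcal E(y,u)=0,\quad u_a\le u\le u_b\ \text{a.e. in }\Omega,$$
with $J:Y\times L^2(\Omega)\to\mathbb R$ and $\mathcal E:Y\times L^2(\Omega)\to W^*$.

Let $z=(y,u,\varphi)\in Z=Y\times L^2(\Omega)\times W$ and $L(z)=J(y,u)+\langle\mathcal E(y,u),\varphi\rangle$. For a given $\lambda>0$ put
$$\xi(z)=u-\lambda^{-1}L_u(z),\qquad\Phi(z)=\big(L_y(z),u,\mathcal E(y,u)\big).$$
With the projection $P$ of $\mathbb R$ onto $[u_a,u_b]$, the Karush–Kuhn–Tucker system is
$$f(z):=\Phi(z)-\big(0,P(\xi(z)),0\big)=0\quad\text{in }V=Z^*. \tag{17}$$
The generalized differential $\partial^*f(z)$ consists of the operators
$$Mh=\Phi'(z)h-\big(0,D\,\xi'(z)h,0\big),$$
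where $D$ is measurable and $D(x)$ lies in Clarke's subdifferential $\partial P(\xi(z)(x))$ almost everywhere.

**Assumption 4.1.**

(a) The maps $J$ and $\mathcal E$ are twice continuously differentiable. For some $p\in(2,\infty)$, the maps $\Phi:Z\to Z^*$ and $\xi:Z\to L^p(\Omega)$ are Lipschitz continuous on bounded sets.

(b) If $\|f(z)\|\le2\|f(z_0)\|$, then every $M\in\partial^*f(z)$ is invertible and $\|M^{-1}\|\le C$.

Part (a) is the norm gap hypothesis [8, Assumption 4.2], with Lipschitz continuity on bounded sets in place of local Lipschitz continuity. Part (b) imposes the non-singularity hypothesis of [8] on a level set. Let $\Lambda$ be a common Lipschitz constant of $\Phi$ and $\xi$ on the open ball $\mathcal B$ of radius $1+2C\|f(z_0)\|/\sigma$ around $z_0$.

The semismoothness assertion of the next lemma is known [17]. We include its short proof because we reuse the notation.

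**Lemma 4.2** (Semismoothness and regularity of $f$). *Under Assumption 4.1, $f$ is locally Lipschitz and semismooth everywhere. Every $\bar z\in\mathcal B$ with $\|f(\bar z)\|\le2\|f(z_0)\|$ is $\kappa$-regular, where $\kappa$ depends only on $C,\Lambda,p$ and $\mu(\Omega)$.*

*Proof.* With $\vartheta=\frac12-\frac1p$, Hölder's inequality gives
$$\|v\|_{L^2(S)}\le\mu(S)^\vartheta\|v\|_{L^p}\quad\text{for measurable }S\subset\Omega. \tag{18}$$
The map $\xi$ is continuously differentiable into $L^2$. Fatou's lemma, applied to difference quotients, gives $\|\xi'(z)h\|_{L^p}\le\Lambda\|h\|$ for $z\in\mathcal B$. Local Lipschitz continuity of $f$ and the upper bounds in Definition 2.3 follow from Assumption 4.1(a) and (18).

For any $\bar z$ put
$$\bar\xi=\xi(\bar z),\qquad\Delta(x)=\operatorname{dist}\big(\bar\xi(x),\{u_a,u_b\}\setminus\{\bar\xi(x)\}\big)>0,\qquad\Omega(z)=\{|\xi(z)-\bar\xi|\ge\Delta\}.$$
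Then $\mu(\Omega(z))\to0$ as $z\to\bar z$. Outside $\Omega(z)$, every $D\in\partial P(\xi(z))$ satisfies
$$P(\xi(z))-P(\bar\xi)=D\,(\xi(z)-\bar\xi)=P'(\bar\xi;\xi(z)-\bar\xi).$$
On $\Omega(z)$ all three expressions have $L^2$-norm $o(\|z-\bar z\|)$ by (18). Up to an error of the same order, $\xi(z)-\bar\xi$ may be replaced by $\xi'(z)(z-\bar z)$ or by $\xi'(\bar z)(z-\bar z)$. As $\Phi$ is continuously differentiable, $f$ is semismooth and B-differentiable at $\bar z$.

For $z,z'$ near $\bar z$ there is a measurable $\bar D\in\partial P(\bar\xi)$ with
$$P(\xi(z))-P(\xi(z'))=\bar D\,(\xi(z)-\xi(z'))\quad\text{outside }\Omega(z)\cup\Omega(z').$$
Indeed, where $\bar\xi\in\{u_a,u_b\}$ we may take the difference quotient, which lies in $[0,1]$, and elsewhere we take $P'(\bar\xi)$. By (18), the corresponding $\bar M\in\partial^*f(\bar z)$ satisfies
$$f(z)-f(z')=\bar M(z-z')+o(\|z-z'\|)\quad\text{as }z,z'\to\bar z.$$
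If $\bar z$ lies in the level set, this gives $\|z-z'\|\le2C\|f(z)-f(z')\|$ near $\bar z$. ∎

Assumption 4.1 provides no rate for $\varrho$. We therefore use a fixed backtracking factor and choose the tolerance from the distribution of the values of $v_k:=\xi'(z_k)s_k$.

**Rule 4.3** (Box constraints). Fix an integer $N\ge2$. Put $\delta=1/N$ and $w_k\equiv\delta$. Choose the constant $\tau_k\in\{\delta^3,\delta^6,\dots,\delta^{3N}\}$ such that the set
$$G_k=\big\{x\in\Omega:\ \delta\tau_k<|v_k(x)|/\|f_k\|\le\delta^{-2}\tau_k\big\}$$
has measure at most $\delta\mu(\Omega)$.

Such a choice exists because the $N$ candidate sets are pairwise disjoint.

**Theorem 4.4** (Global convergence in function space). *Let Assumption 4.1 hold. There is $N_0$, depending only on $C,\Lambda,p,\mu(\Omega)$ and $\sigma$, with the following property. For $N\ge N_0$ and every choice of the $M_k$, Algorithm 3.1 with Rule 4.3 stops at a solution of (17), or it converges strongly and Q-superlinearly to one with $\alpha_k=1$ for large $k$.*

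*Proof.* By induction, the first estimate in (7) keeps the iterates in the level set. So Assumption 2.2 holds. The limit $\bar z$ lies in $\mathcal B$ and in the level set, and it is $\kappa$-regular by Lemma 4.2. In view of Theorem 3.6 it suffices to exclude stalling.

Suppose that the iteration stalls, and let $\delta\le w_*$. Below, $c$ depends only on $C,\Lambda,p,\mu(\Omega)$, and $o(\cdot)$ refers to $k\to\infty$ for fixed $N$.

The $\tau_k$ take finitely many values. In case (a) of Lemma 3.3 we pass to a subsequence of the indices given there on which $\tau_k$ is a constant $\tau$. In case (b) we let $\tau$ be the largest value taken infinitely often and pass to the indices with $\tau_k=\tau$. Then $\bar\tau_k=\tau$ for large $k$. In both cases $Q_k\le2c_0\tau T_k$ for large $k$ in the subsequence.

Put $\xi_k=\xi(z_k)$ and
$$b_k:=\xi_k+T_kv_k-\bar\xi=\xi'(z_k)(z_k+T_ks_k-\bar z)+\big[\xi_k-\bar\xi-\xi'(z_k)(z_k-\bar z)\big].$$
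The bracket is $o(T_k)$ in $L^2$. By (18), uniformly in measurable $S\subset\Omega$,
$$\|b_k\|_{L^2(S)}\le c\,\mu(S)^\vartheta\tau T_k\|f_k\|+o(T_k). \tag{19}$$

Choose $i$ with $a_{i+1}\le T_k<a_i$ and put $\alpha=a_{i+2}\le(1-\delta)T_k$. Let $D_k$ be the multiplier function in $M_k$. Continuous differentiability of $\Phi$ and $\xi$ gives
$$\|d_k(\alpha)\|\le\|R_k\|_{L^2}+o(T_k),\qquad R_k=P(\xi_k+\alpha v_k)-P(\xi_k)-\alpha D_kv_k.$$
Since $D_k$ and all difference quotients of $P$ lie in $[0,1]$, we have $|R_k|\le\alpha|v_k|$. We estimate $R_k$ on three sets.

First, let $\Omega_k=\{|\xi_k-\bar\xi|+T_k|v_k|\ge\Delta\}$. Then $\mu(\Omega_k)\to0$. As $v_k$ is bounded in $L^p$, estimate (18) gives $\|R_k\|_{L^2(\Omega_k)}=o(T_k)$.

Second, on $\{|v_k|\le\delta\tau\|f_k\|\}$ the $L^2$-norm of $R_k$ is at most $c\delta\tau T_k\|f_k\|$.

Third, let $S_k$ be the set of remaining points at which $R_k\ne0$. At such a point the segment from $\xi_k$ to $\xi_k+\alpha v_k$ contains a kink of $P$. The segment stays at distance less than $\Delta$ from $\bar\xi$, so the only kink it can contain is $\bar\xi$. Thus $\xi_k+tv_k=\bar\xi$ for some $t\in[0,\alpha]$, and the linearization of $P$ is exact up to $t$. It follows that
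$$|R_k|\le(\alpha-t)|v_k|\le(T_k-t)|v_k|=|b_k|\quad\text{and}\quad|b_k|\ge\delta T_k|v_k|\quad\text{on }S_k.$$
On $S_k\setminus G_k$ we therefore have $|b_k|\ge\delta^{-1}\tau T_k\|f_k\|$. Chebyshev's inequality and (19) with $S=\Omega$ give $\mu(S_k\setminus G_k)\le c\delta^2$ for large $k$. Hence $\mu(S_k)\le c\delta$, and (19) yields
$$\|R_k\|_{L^2(S_k)}\le c\delta^\vartheta\tau T_k\|f_k\|+o(T_k).$$

Altogether,
$$r_k(a_{i+2})\le c\delta^\vartheta\tau T_k+o(T_k).$$
If $c\delta^\vartheta\le\frac14$, then $2r_k(a_{i+2})\le\tau a_i$ for large $k$, so (5) holds. On $[0,a_i]$ the function $r_k$ has Lipschitz constant at most $1+\kappa C$. Since $a_i-a_{i+2}\le2\delta a_i$ and $\tau\le\delta$, we get
$$r_k(a_i)\le(3+2\kappa C)\,\delta a_i.$$
So (6) holds if $(3+2\kappa C)\delta\le1-\sigma$. The three restrictions on $\delta$ determine $N_0$, and for $N\ge N_0$ we have contradicted (S). ∎

The set on which strict complementarity fails may have positive measure, both along the iteration and at the solution.

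## 5. Examples

### 5.1. Failure of the Armijo rule

The rule of [8, Algorithm 3.3] takes the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$\|f(z_k+\alpha s_k)\|^2\le(1-2\sigma\alpha)\|f_k\|^2,$$
where $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. We show that Corollary 3.7 is false for this rule, whatever its parameters.

Choose $m\in\mathbb N$ with $t:=\beta/(1-\beta^m)<1$ and put $K=1/(1-t)$. On $\mathbb R^2$ define
$$\ell(x,y)=1-x+Ky,\qquad f(z)=z+\max\{0,\ell(z)\}\,(K,1).$$
Since $\ell\circ f=\ell$, the inverse of $f$ is $z\mapsto z-\max\{0,\ell(z)\}(K,1)$. Thus $f$ is a piecewise affine bi-Lipschitz homeomorphism, and Corollary 3.7 applies with the limiting Jacobians.

Let $x_k=\prod_{j>k}(1-\beta^{mj})^{-1}>1$ and $z_k=(x_k,0)$. Near $z_k$ the map $f$ is the identity, so $s_k=-z_k$. The step $\beta^{m(k+1)}$ passes the Armijo test and leads to $z_{k+1}$. Every larger trial step $\alpha$ satisfies
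$$1-1/x_k\le\sum_{j>k}\beta^{mj}\le t\alpha.$$
At the corresponding trial point,
$$\ell=\alpha x_k-(x_k-1)\ge(x_k-1)(1-t)/t.$$
The first component of $f$ there equals $1+(K-1)\ell\ge x_k$, so the step is rejected. The Armijo iterates started at $z_0$ are therefore the $z_k$. They converge to $(1,0)$, which is not a zero, although $f$ is smooth near each of them.

At $z=(1,0)$ with $M=I$, the residual increases for every positive step size. So no monotone line search can handle arbitrary choices of $M_k$, and some relaxation such as $\epsilon_k$ in (4) is necessary.

### 5.2. Local injectivity cannot be omitted

On $\mathbb C=\mathbb R^2$ let $f(z)=z^2/|z|+1$ and $f(0)=1$, with the limiting Jacobians as generalized differential. This map is Lipschitz, open and surjective, and its zeros are $\pm\mathrm i$. All Newton matrices have singular values $1$ and $2$. The map is smooth away from the origin, and $f'(z)z=f(z)-f(0)$ there. So it is semismooth of order one everywhere.

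At real $z\ne0$ the Newton direction is real. The same holds at $z=0$ if we choose the limit of the Jacobians along the positive real axis. Iterates with a real starting point then remain real, and $f(z_k)=|z_k|+1\ge1$. Hence no step size rule gives Corollary 3.7 with "open map" in place of "local homeomorphism".

### 5.3. Elliptic control problems

Let $\Omega$ be open and bounded, let $Y=W=H_0^1(\Omega)$ and $y_d\in L^2(\Omega)$, and put
$$J(y,u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\lambda2\|u\|_{L^2}^2,\qquad\mathcal E(y,u)=Ay-u,$$
where $A$ is the negative Dirichlet Laplacian. Then $\xi(z)=\varphi/\lambda$, and Assumption 4.1(a) follows from the Sobolev embedding.

With $S=A^{-1}$, the system $M(\hat y,\hat u,\hat\varphi)=(\phi_1,\phi_2,\phi_3)$ is equivalent to
$$\hat\varphi=S(\phi_1-\hat y),\qquad\hat u=\phi_2+\lambda^{-1}D\hat\varphi,\qquad(I+\lambda^{-1}SDS)\hat y=S(\phi_2+\phi_3+\lambda^{-1}DS\phi_1).$$
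The operator $SDS$ is positive semidefinite on $L^2$. This gives a unique solution and an $L^2$-bound for $\hat y$ that is independent of $D$. The three equations then give a bound in $Z$. So Assumption 4.1(b) holds on all of $Z$. Theorem 4.4 applies for every $\lambda>0$, and $N_0$ does not depend on the starting point.

For the two-dimensional semilinear problem of [8, Section 5.1], where $\mathcal E(y,u)=Ay+y^3+y-u$, Assumption 4.1(a) holds as well. Theorem 4.4 thus gives convergence for that problem whenever the non-singularity condition in Assumption 4.1(b) is satisfied and $N\ge N_0$.

## References

[1] A. Alphonse, C. Christof, M. Hintermüller and I. P. A. Papadopoulos, A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities, arXiv:2409.19637.

[2] A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos and C. Sirotenko, LeAP-SSN: A semismooth Newton method with global convergence rates, arXiv:2508.16468.

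[3] J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, *Math. Program.*, 117 (2009), 5–19.

[4] T. De Luca, F. Facchinei and C. Kanzow, A semismooth equation approach to the solution of nonlinear complementarity problems, *Math. Program.*, 75 (1996), 407–439.

[5] P. Deuflhard, *Newton Methods for Nonlinear Problems*, Springer, Berlin, 2004.

[6] J.-P. Dussault, M. Frappier and J. C. Gilbert, Polyhedral Newton-min algorithms for complementarity problems, *Math. Program.* (2025), doi:10.1007/s10107-025-02219-y.

[7] S. C. Eisenstat and H. F. Walker, Globally convergent inexact Newton methods, *SIAM J. Optim.*, 4 (1994), 393–422.

[8] M. Gerdts, S. Horn and S.-J. Kimmerle, Line search globalization of a semismooth Newton method for operator equations in Hilbert spaces with applications in optimal control, *J. Ind. Manag. Optim.*, 13 (2017), 47–62.

[9] H. Gfrerer, J. V. Outrata and J. Valdman, On the application of the SCD semismooth\* Newton method to variational inequalities of the second kind, arXiv:2112.08080.

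[10] P. T. Harker and J.-S. Pang, A damped-Newton method for the linear complementarity problem, in *Computational Solution of Nonlinear Systems of Equations*, Lectures in Appl. Math., 26, AMS, Providence, 1990, 265–284.

[11] K. Ito and K. Kunisch, On a semi-smooth Newton method and its globalization, *Math. Program.*, 118 (2009), 347–370.

[12] J. Katzenelson, An algorithm for solving nonlinear resistor networks, *Bell System Tech. J.*, 44 (1965), 1605–1620.

[13] D.-H. Li and M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optim. Methods Softw.*, 13 (2000), 181–201.

[14] J.-S. Pang, Newton's method for B-differentiable equations, *Math. Oper. Res.*, 15 (1990), 311–341.

[15] L. Qi, Convergence analysis of some algorithms for solving nonsmooth equations, *Math. Oper. Res.*, 18 (1993), 227–244.

[16] D. Ralph, Global convergence of damped Newton's method for nonsmooth equations via the path search, *Math. Oper. Res.*, 19 (1994), 352–389.

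[17] M. Ulbrich, *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*, SIAM, Philadelphia, 2011.

[18] D. Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control problems, *J. Nonsmooth Anal. Optim.*, 6 (2026), 15574.

[19] H. Zeng, W. Ouyang and A. Milzarek, A linesearch-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization, arXiv:2602.13000.
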